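# Sparse bridge estimation with more relevant variables than observations

Claude

*Autonomous unpublished manuscript*

The sparse Bridge estimator of Kwon, Kim and Choi is built to imitate the oracle Bridge estimator. When $\nu>1$, this oracle remains well defined even if the number $q$ of relevant variables exceeds the sample size $n$. We ask how far $q$ can exceed $n$ before the correct model is lost, and answer for Gaussian designs and real coefficients with magnitudes in a fixed interval $[b,B]$. The sparse Bridge estimator equals its oracle and selects the correct model until $q-n$ reaches the order $n/(\log n\log\log n)$, where the equality breaks down. For arbitrary estimators we find a sharp threshold. When a small fixed fraction of the variables is irrelevant, it is
$$q-n\sim\frac{\pi^2b^2}{2(B-b)^2}\cdot\frac{n}{\log n}.$$
Thus exact selection from noisy data does not require as many observations as nonzero coefficients.

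AMS 2000 subject classifications: Primary 62J05; secondary 62J07.

Keywords and phrases: Bridge, Fisher information, Global optimality, Phase transition, Variable selection.

## 1. INTRODUCTION

Suppose that
$$y=X\beta^*+\varepsilon,$$
where $X=(X_1,\dots,X_p)$ is an $n\times p$ matrix and the support $S$ of $\beta^*$ has $q$ elements. The oracle Bridge estimator is
$$\hat\beta^{oB}=\arg\min_{\operatorname{supp}\beta\subset S}\big\{\|y-X\beta\|^2/2n+\gamma\|\beta\|_\nu^\nu\big\}.\tag{1}$$
Kwon, Kim and Choi [11] made the Bridge penalty concave near the origin. They proved, for $p<n$, that the resulting sparse Bridge estimator equals (1) with probability tending to one.

If $q>n$, oracle least squares is not unique, and the oracle Lasso generically keeps at most $n$ variables. For $\nu>1$, however, (1) is unique and can keep all $q$ variables. So it makes sense to ask whether the result of [11] survives when $q>n$, and for how long.

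Earlier work stays on the other side of this boundary. Selecting more than $n$ variables was a motivation for the elastic net [21], but the consistency theory of [9] has $n$ growing faster than $q\log(p-q)$. The Mnet [7] can equal the oracle Ridge estimator when $p>n$, but we know of no such result for an isotropic design with $q>n$. Shao and Deng [17] deal with non-identifiability by changing the target to a projection of $\beta^*$.

The sufficient conditions for exhaustive search in [14, 19] also need $n>q$. Wang, Wainwright and Ramchandran [20] give $n>q-1$ as a necessary condition when the nonzero magnitudes are only bounded below. For continuously distributed coefficients, Reeves and Gastpar [16] give conditions under which $\lim n/q\ge1$ is necessary, which leaves the range $q-n=o(n)$ undecided. Recovery with $n<q$ is known for binary coefficients [12] and for many responses sharing one support [15].

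In this paper there is one response and the coefficients range over a continuum. Write
$$d=q-n,\qquad r=p-q.$$
We show that the oracle property of the sparse Bridge estimator has a threshold at $d\asymp n/(\log n\log\log n)$. We find the constant exactly when $r=o(d)$, and within a factor of two for $r$ up to a small multiple of $n$. We then find the exact threshold for arbitrary estimators, which has order $n/\log n$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates the constants in an example. Section 5 concludes. All theorems are proved in the Appendix.

## 2. SPARSE BRIDGE ESTIMATION WITH $q>n$

### 2.1 Definition and the price of a variable

Fix $\nu>1$ and put $t_0=a(\lambda-\gamma)$, where $a\ge1$ and $\lambda\ge\max(\gamma,\gamma\nu t_0^{\nu-1})$. The penalty $J$ of [11] satisfies $J(0)=0$ and
$$J'(t)=(\lambda-ct^\nu)\,I[t<t_0]+\gamma\nu t^{\nu-1}I[t\ge t_0],$$
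where $c\ge0$ makes $J'$ continuous. The sparse Bridge estimator is the global minimizer of $Q(\beta)=\|y-X\beta\|^2/2n+\sum_jJ(|\beta_j|)$.

The derivative of $J(t)-\gamma t^\nu$ decreases strictly from $\lambda$ to $0$ on $[0,t_0]$. Hence
$$J(t)=\gamma\{t^\nu+\ell\phi(t)\},\qquad \ell=\frac{\nu\lambda t_0-\gamma t_0^\nu}{(\nu+1)\gamma},\tag{2}$$
where $\phi(0)=0$ and $\min(1,t/t_0)\le\phi(t)\le1$. We regard $\ell$ as the price of a variable; it is zero if $\lambda=\gamma$. With $\rho(t)=|t|^\nu$,
$$\frac{Q(\beta)}{\gamma}=F(\beta)+\ell\sum_j\phi(|\beta_j|),\qquad F(\beta)=\frac{\|y-X\beta\|^2}{2n\gamma}+\sum_j\rho(\beta_j).\tag{3}$$

### 2.2 A dual regression problem

We also use $F$ with other functions $\rho$. Call $\rho$ *admissible* if it is even, continuous, bounded below, and has a continuous positive second derivative on $(0,\infty)$. Define
$$\mu=\frac1q\sum_{j\in S}\rho''(\beta^*_j),\qquad \omega^2=\frac1q\sum_{j\in S}\rho'(\beta_j^*)^2,\qquad V=\frac{\omega^2}{\mu^2},\tag{4}$$
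and write $V_\nu$ for $V$ when $\rho(t)=|t|^\nu$.

The following picture motivates the results. Without noise, the solutions of $X_S\beta=y$ are $\beta_S^*+Gw$, where $G$ is a $q\times d$ matrix spanning $\ker X_S$. Minimizing $\sum_j\rho(\beta_j)$ over them is a robust regression with $q$ observations and $d$ parameters, in which the true coefficients act as the errors. Dualities of this kind appear in [3, 5]. Each fitted value should have variance near $Vd/n$, so zero and nonzero coefficients should separate when $d\log n/n$ is small.

For comparison, we consider an estimator that constrains the number of variables instead of pricing it. Let $N(h)^2=\|h\|^2+n^{-3/4}\|Xh\|^2$, let $X^+$ be the Moore–Penrose inverse, and set
$$\check\beta\in\arg\min\big\{F(\beta):\ \|\beta\|_0\le q,\ \ N(\beta-X^+y)^2\le\sqrt{n(p-n)}\big\}.\tag{5}$$

## 3. THEORETICAL PROPERTIES

Fix $0<b<B<\infty$. Let $\Theta$ be the set of vectors in $\mathbb R^p$ with exactly $q$ nonzero entries, all of magnitude in $[b,B]$. We assume the following throughout.

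- (A1) The entries of $X$ are independent $N(0,1)$. The errors are independent of $X$ and i.i.d. with mean zero and a fixed finite variance, possibly zero.
- (A2) $\beta^*\in\Theta$ is nonrandom.
- (A3) $d\ge n/\log^2n$ and $d=O(n/\log n)$.
- (A4) $\log r/\log n\to\alpha\in(0,1]$.
- (A5) $\gamma$ is nonrandom and $0<\gamma\le n^{-1/2}$.

The window (A3) contains both thresholds. Condition (A5) includes the range $\gamma\sqrt q\to0$ used in [11].

### 3.1 Accuracy of the oracle Bridge estimator

**Theorem 3.1.** *Suppose that*
$$\limsup\,2V_\nu\,d\log n/n<b^2.\tag{6}$$
*Then*

(a) $\|\hat\beta^{oB}-\beta^*\|^2=\{V_\nu+o_p(1)\}\,d$,

(b) $\|\hat\beta^{oB}-\beta^*\|_\infty^2\le\{2V_\nu+o_p(1)\}\,d\log n/n$.

So the Euclidean error diverges, yet all $q$ signs are correct with probability tending to one.

### 3.2 Threshold for equivalence with the oracle Bridge estimator

In this subsection, assume that the empirical law of $|\beta_j^*|$, $j\in S$, converges to a law whose support contains $b$. We let $\mu,\omega,V_\nu$ denote the limits in (4), and put
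$$\kappa_\nu=\frac{b^2}{4\alpha V_\nu}.$$
Let $K=1$ if $r=o(d)$, which is always the case when $\alpha<1$. Otherwise let $K=2$.

**Theorem 3.2.** *Assume (6), and let $d\log n\log\log n/n\to\kappa\in[0,\infty]$.*

(a) *Suppose $\kappa<\kappa_\nu/K$. Fix $a\ge1$ and $\theta>\alpha\omega^2/\mu$ with $\theta\kappa<\mu b^2/(4K)$, and set $\lambda^2=\theta(\nu+1)\gamma\log n/(a\nu)$. There is $c_0>0$ such that, if $r\le c_0n$,*
$$\mathbf P\big(\hat\beta^{oB}\text{ has support }S\text{ and is the unique global minimizer of }Q\big)\to1.$$

(b) *If $\kappa>\kappa_\nu$, then*
$$\mathbf P\big(\hat\beta^{oB}\text{ is a global minimizer of }Q\text{ for some }(\lambda,a)\big)\to0.$$

The threshold comes from a conflict over the price $\ell$. Keeping out the irrelevant variables requires $\ell$ of order at least $\log n$. But nearly $d$ well-chosen relevant variables can be deleted together at a cost in $F$ of only about $\mu b^2n/(4\log\log n)$. This is smaller, by a factor $2\log\log n$, than the sum of their individual costs.

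**Remark 1.** With $\lambda^2\asymp\gamma\log n$, the oracle is a local minimizer throughout the range (6). Indeed, Lemmas 2 and 3(c) below give $\min_{j\in S}|\hat\beta_j^{oB}|>t_0$ and $\max_{j\notin S}|X_j^\top(y-X\hat\beta^{oB})|/n<\lambda$, which suffices by [11, Lemma 1]. Local and global optimality hold under the same conditions in [11], but they separate here.

### 3.3 Threshold for arbitrary estimators

The constrained estimator (5) does not lose the factor $\log\log n$.

**Theorem 3.3.** *Let $\rho$ be admissible, let $d\log n/n\to\kappa$, and let $\bar V$ satisfy $2(1+\sqrt\alpha)^2\kappa\bar V<b^2$. There is $c_0>0$ such that, if $r\le c_0n$, then $\mathbf P(\operatorname{supp}\check\beta=S)\to1$ uniformly over the $\beta^*\in\Theta$ with $V\le\bar V$.*

With the best choice of $\rho$, this cannot be improved. Define
$$\Pi_n=\sup_{\hat S}\inf_{\beta^*\in\Theta}\mathbf P(\hat S=\operatorname{supp}\beta^*),\qquad \kappa_0=\frac{2\pi^2b^2}{(1+\sqrt\alpha)^2(B-b)^2},$$
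where $\hat S$ ranges over all selection rules, which may use $q$, $b$ and $B$.

**Theorem 3.4.** *Let $d\log n/n\to\kappa$.*

(a) *If $\kappa<\kappa_0$, there is $c_0>0$ such that $\Pi_n\to1$ whenever $r\le c_0n$.*

(b) *If $\kappa>\kappa_0$, then $\Pi_n\to0$, even without noise.*

Two known quantities enter $\kappa_0$. The factor $(1+\sqrt\alpha)^2$ is familiar from exact selection in the Gaussian sequence model [2]. The number $4\pi^2/(B-b)^2$ is the least Fisher information of a density on $[b,B]$ [1, 8]. The threshold does not depend on the error variance. It tends to zero as $B\to\infty$, in agreement with [20].

**Remark 2.** Some bound on $r$ is unavoidable. Draw $S$ uniformly and the nonzero coefficients independently and uniformly from $[b,B]$. Given $X$, the differential entropy of $X\beta^*$ is at most $(n/2)\log(2\pi eqB^2)$. Given also $S$, it is at least $(n/2)\log n-O(n)$. To see this, condition on all but $n$ coefficients and use the expected log-determinant of a square Gaussian matrix. The data therefore carry information $O(q)$ about $S$, while $\log\binom pq\ge q\log(p/q)$. By Fano's inequality, $\Pi_n\to0$ if $q>n$ and $p/q\to\infty$.

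## 4. NUMERICAL EXAMPLE

The simulations in [11] use coefficients equally spaced on $[0.5,1.5]$. For this pattern,
$$V_\nu=\frac{1.5^{2\nu-1}-0.5^{2\nu-1}}{(2\nu-1)(1.5^{\nu-1}-0.5^{\nu-1})^2}.$$

| $\nu$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| $V_\nu$ | 3.732 | 1.083 | 0.378 | 0.231 |
| $\alpha\kappa_\nu$ | 0.017 | 0.058 | 0.165 | 0.271 |

The permitted excess vanishes as $\nu\downarrow1$, and it is more than four times larger at $\nu=4$ than at $\nu=2$. For the same interval and $\alpha=1$, we have $\kappa_0=\pi^2/8$. These are limiting constants, and we make no finite-sample claim.

## 5. CONCLUDING REMARK

The convex part of the sparse Bridge penalty allows exact selection in a range where oracle least squares is not even defined. The oracle property lasts to within a factor of order $\log\log n$ of the limit for all methods.

Three matters are left open. We have not closed the factor of two in Theorem 3.2 when $r$ is not $o(d)$, and we have not found the largest possible $c_0$. The results also concern global minimizers, so they do not give a polynomial-time method attaining $\kappa_0$.

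## APPENDIX

By permuting columns and changing their signs, we take $S=\{1,\dots,q\}$ and $\beta_j^*>0$ on $S$. Vectors in $\mathbb R^q$ are padded with zeros. We condition on $\varepsilon$ and assume $\|\varepsilon\|^2\le n\log n$, which has probability tending to one. Put
$$\psi^*=(\rho'(\beta_j^*))_{j\le q},\qquad H(m)=m\log(6n/m),\qquad m_0=d/\sqrt{\log n},$$
with $H(0)=0$. Then $H$ increases on $[0,2n]$, $H(m_0)=o(d)$, and $\binom pm\le e^{H(m)}$ for $p\le2n$.

Unless stated otherwise, $r\le c_0n$ with $c_0$ small. Positive constants $c,C$ do not depend on $n$, $c_0$ or $\beta^*$. We write $o_*(1)$ for a quantity bounded in absolute value, for all large $n$, by a nonrandom number that tends to zero with $c_0$. Such bounds are uniform in the vectors and index sets involved. If $r=o(n)$, then $o_*$ can be replaced by $o$. "With high probability" means with probability tending to one, uniformly in $\beta^*$.

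We use three standard facts.

- (G1) For a standard Gaussian $k\times l$ matrix, $s_{\max}\le\sqrt k+\sqrt l+t$ and, if $k\ge l$, $s_{\min}\ge\sqrt k-\sqrt l-t$. Each bound fails with probability at most $e^{-t^2/2}$ [4].
- (G2) Write $X_S=W^{1/2}O$ with $W=X_SX_S^\top$. Then $W$ and $O$ are independent, and $\|v\|^2/(v^\top W^{-1}v)\sim\chi^2_{d+1}$ for fixed $v\neq0$ [13]. The matrix $P=I-O^\top O$ projects onto $\ker X_S$, a uniformly distributed subspace of dimension $d$.
- (G3) For independent standard normal $z_i$ and $|\Lambda_i|\le M$, the probability that $|\sum\Lambda_i(z_i^2-1)|>t$ is at most $2\exp\{-c\min(t^2/\sum\Lambda_i^2,\,t/M)\}$ [18].

Put $\xi=X_S^+\varepsilon$. By (G1), with probability $1-O(n^{-3})$,
$$\|X\|\le C\sqrt n,\qquad\|X_S^+\|\le C\sqrt n/d,\qquad\|\xi\|\le\log^3n,\qquad N(\xi)=o(\sqrt d).\tag{7}$$
If $x$ is standard Gaussian and independent of $X_S$, then $X_S^+x$ is spherically symmetric, and its squared length has the law $\chi_n^2/\chi^2_{d+1}$. Hence, with probability $1-O(n^{-3})$,
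$$\|X_S^+x\|^2=\{1+o(1)\}\,n/d,\qquad\|X_S^+x\|_\infty\le C\sqrt{\log n/d}.\tag{8}$$

The first lemma is a form of Kashin's observation [10] that vectors in a random subspace are spread out. Call $w\in\mathbb R^q$ *regular* if $\|w\|_\infty\le C$ and $\sum_j\{w_j-\rho''(\beta_j^*)\}^2=o_*(n)$.

**Lemma 1.** *With probability $1-O(n^{-2})$, the following hold for all $A\subset S^c$ and $D\subset S$, of sizes $k$ and $m$, and all $h$ supported on $S\cup A$.*

(a) $\sqrt n\,\|h_{A\cup D}\|\le\{1+o_*(1)\}\{\sqrt d+2\sqrt{k+m}+\sqrt{2H(k)+2H(m)}\}\,N(h)$.

(b) $|h^\top\psi^*|\le C\sqrt{d+H(k)}\,N(h)$.

(c) $\sum_{j\le q}w_jh_j^2=\mu\|h\|^2+o_*(1)N(h)^2$ *for every regular $w$.*

*When $m=o_*(n)$, the term $2\sqrt{k+m}$ in (a) may be omitted.*

*Proof.* The vector $h^0=h-X_S^+Xh$ lies in $\ker X$ and is supported on $S\cup A$. By (7),
$$\|h-h^0\|\le n^{-1/9}N(h).\tag{9}$$
Since $n^{-1/9}=o(\sqrt{d/n})$, it suffices to treat $h\in\ker X$.

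For fixed $A$, these vectors form a uniformly distributed subspace. We represent it as the range of a standard Gaussian $(q+k)\times(d+k)$ matrix $G$. Let $\tau_m^2=2H(k)+2H(m)+8\log n$. By (G1), every $h=Gv$ satisfies
$$\|h\|\ge(\sqrt q-\sqrt{d+k}-\tau_0)\|v\|=\{1-o_*(1)\}\sqrt n\,\|v\|,$$
$$\|h_{A\cup D}\|\le(\sqrt{k+m}+\sqrt{d+k}+\tau_m)\|v\|,$$
$$|h^\top\psi^*|\le\|\psi^*\|(1+\sqrt{d+k}+\tau_0)\|v\|.$$
The failure probabilities sum to $O(n^{-2})$ over all $A$ and $D$. This proves (a) and (b). The final assertion holds because $k+m=o_*(1)\{H(k)+H(m)\}$ in that case.

For (c), take $A=S^c$ and $\Lambda=\operatorname{diag}\{\rho''(\beta_j^*)I[j\le q]-\mu\}$, whose trace is $-\mu r$. Apply (G3) on a $1/4$-net of the unit sphere with at most $9^{d+r}$ points. With probability $1-2e^{-d}$, this gives
$$\|G^\top\Lambda G\|\le C\sqrt{n(d+r)}=o_*(n).$$
Thus (c) holds for $w_j=\rho''(\beta_j^*)$. A regular $w$ differs from these weights by $o_*(1)$ outside a set $U$ of size $o_*(n)$, and $\|h_U\|=o_*(1)N(h)$ by (a). □

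Since $1/(n\gamma)\ge n^{-1/2}$, part (c) implies, for regular $w$,
$$\|Xh\|^2/(n\gamma)+\sum_{j\le q}w_jh_j^2\ge\{\mu-o_*(1)\}N(h)^2.\tag{10}$$

Fix a small $b_1\in(0,b)$. Let $\tilde\rho$ agree with $\rho$ on $[b_1,2B]$, and continue it to $\mathbb R$ by the second-order Taylor polynomials at the two endpoints. Then $\tilde\rho''$ is uniformly continuous and lies between two positive constants. In particular, $(\tilde\rho''(t_j))_{j\le q}$ is regular whenever $\|t-\beta^*\|^2=o_*(n)$.

Let $\hat\beta\in\mathbb R^q$ minimize
$$\tilde F(\beta)=\|y-X_S\beta\|^2/(2n\gamma)+\sum_{j\le q}\tilde\rho(\beta_j),$$
and put $u=(y-X\hat\beta)/(n\gamma)$. Part (c) of the next lemma uses the leave-one-out method, as in [6].

**Lemma 2.** *With high probability,*

(a) $\|\hat\beta-\beta^*\|^2=\{V+o(1)\}d$ *and* $N(\hat\beta-\beta^*)^2\le Cd$,

(b) $\|u\|^2=\{\omega^2+o(1)\}\,n/d$,

(c) $\|\hat\beta-\beta^*\|^2_\infty\le\{2V+o(1)\}\,d\log n/n$.

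*Proof.* Only the columns in $S$ are involved, so we use Lemma 1 with $r=0$.

(a) Put $z=-P\psi^*/\mu$ and $\bar\beta=\beta^*+\xi+z$. Concentration of the length of a random projection gives $\|z\|^2=\{V+o(1)\}d$. Since $X\bar\beta=y$, the mean value theorem gives
$$\partial_j\tilde F(\bar\beta)=\psi_j^*+w_j(z_j+\xi_j)$$
with $w$ regular. By (7), (9) and the polarized form of Lemma 1(c), every $h\in\mathbb R^q$ satisfies
$$h^\top\nabla\tilde F(\bar\beta)=h^\top(I-P)\psi^*+o(\sqrt d)N(h)=o(\sqrt d)N(h).$$
For $h=\hat\beta-\bar\beta$, strong convexity gives $cN(h)^2\le-h^\top\nabla\tilde F(\bar\beta)$. Hence $N(\hat\beta-\beta^*-z)=o(\sqrt d)$, which proves (a).

(b) Stationarity gives $X_S^\top u=\tilde\rho'(\hat\beta)$ coordinatewise. This vector is within $o(\sqrt d)$ of $v=\tilde\rho'(\beta^*+z)$. By (7),
$$\|u-W^{-1/2}Ov\|=o(\sqrt{n/d}).$$
The vector $v$ is a function of $O$ alone, and $\|Ov\|=\|\psi^*\|+O(\sqrt d)$. Now (G2) proves (b). Both (a) and (b) fail with probability $O(n^{-2})$.

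(c) Let $\beta^{(j)}$ minimize $\tilde F$ subject to $\beta_j=\beta^*_j$, and let $u^{(j)}=(y-X\beta^{(j)})/(n\gamma)$. This is the same problem with column $j$ removed. So $u^{(j)}$ is independent of $X_j$, and (a) and (b) hold for all $q$ of these problems with probability $1-O(1/n)$. A Gaussian tail bound then gives, with high probability,
$$\max_{j\le q}|X_j^\top u^{(j)}|\le\{\omega+o(1)\}\sqrt{2(n/d)\log n}.$$
Let $h=\hat\beta-\beta^{(j)}$, so that $h_j=\hat\beta_j-\beta_j^*$. By (10) and Lemma 1(a) with $D=\{j\}$,
$$h_j(X_j^\top u^{(j)}-\psi_j^*)=h^\top\{\nabla\tilde F(\hat\beta)-\nabla\tilde F(\beta^{(j)})\}\ge\{\mu-o(1)\}(n/d)h_j^2.$$
The last two displays prove (c). □

Suppose now that $2Vd\log n/n$ is eventually below a constant smaller than $b^2$. Then we can choose $b_1$ so that, with high probability,
$$2b_1\le\hat\beta_j\le2B-b_1,\qquad X_j^\top u=\rho'(\hat\beta_j)\qquad(j\le q).\tag{11}$$

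*Proof of Theorem 3.1.* By (11), $\hat\beta$ is a stationary point of the strictly convex problem (1). Thus $\hat\beta=\hat\beta^{oB}$, and Lemma 2 applies. □

The remaining positive results need one more lemma. Put $g_j=X_j^\top u$ and $\Gamma(h)=\sum_{j>q}g_jh_j$. By (11),
$$F(\hat\beta+h)-F(\hat\beta)=R(h)-\Gamma(h)+\sum_{j>q}\{\rho(h_j)-\rho(0)\},\tag{12}$$
where
$$R(h)=\frac{\|Xh\|^2}{2n\gamma}+\sum_{j\le q}\{\rho(\hat\beta_j+h_j)-\rho(\hat\beta_j)-\rho'(\hat\beta_j)h_j\}.$$

**Lemma 3.** *Under the assumption leading to (11), the following hold with high probability for all $h\in\mathbb R^p$. Here $k$ is the number of nonzero coordinates of $h$ outside $S$.*

(a) $R(h)\ge\{\mu/2-o_*(1)\}N(h)^2$ *if* $N(h)^2\le5\sqrt{c_0}\,n$.

(b) $|\Gamma(h)|\le C\sqrt{d+H(k)}\,N(h)$.

(c) $\max_{j>q}g_j^2=\{2\alpha\omega^2+o(1)\}(n/d)\log n$.

(d) $|\Gamma(h)|\le\{\omega\sqrt{2\alpha}+o_*(1)\}\sqrt{k\log n}\,N(h)$.

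*Proof.* (a) If $|h_j|\le b_1$, the $j$th summand of $R$ equals $\tilde\rho''(t_j)h_j^2/2$ at an intermediate point $t_j$. Only $o_*(n)$ other indices remain. Their summands are at least $-Ch_j^2$, because $\rho$ is bounded below. The resulting weights are regular, so (10) applies.

(b) We have $\Gamma(h)=u^\top Xh-\sum_{j\le q}\rho'(\hat\beta_j)h_j$. The first term has magnitude at most $n^{3/8}\|u\|N(h)=o(\sqrt d)N(h)$. For the second, use Lemma 1(b) and $\|\rho'(\hat\beta)-\psi^*\|\le C\sqrt d$.

(c) Given $u$, the $g_j$ with $j>q$ are $r$ independent $N(0,\|u\|^2)$ variables. Apply Lemma 2(b) and (A4).

(d) If $k\le m_0$, Lemma 1(a) gives $\|h_{S^c}\|\le\{1+o_*(1)\}\sqrt{d/n}\,N(h)$. The claim follows from (c) and the Cauchy–Schwarz inequality. If $k>m_0$, then $d+H(k)=o(k\log n)$, and (b) applies. □

*Proof of Theorem 3.2(a).* The chosen tuning gives $\ell\sim\theta\log n$ and $t_0\le n^{-1/5}$ for large $n$. Theorem 3.1 gives $\|\hat\beta-\beta^*\|_\infty\to0$, so $\hat\beta=\hat\beta^{oB}$ has support $S$.

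Suppose that $\beta=\hat\beta+h$ satisfies $h\ne0$ and $Q(\beta)\le Q(\hat\beta)$. Define
$$D=\{j\le q:|\beta_j|<t_0\},\qquad A=\{j>q:|\beta_j|\ge t_0\},$$
of sizes $m$ and $k$. Let $h'$ be the restriction of $h$ to $S\cup A$, and let $h''=h-h'$.

The coordinates of $h''$ contribute at least $(\ell/t_0)\|h''\|_1$ to $\ell\sum_j\phi(|\beta_j|)$. Also $|\Gamma(h'')|\le C\log^2n\,\|h''\|_1$, and (7) gives $N(h'')^2\le Cn^{1/4}t_0\|h''\|_1$. Therefore (3) and (12) imply
$$R(h)+n^{1/10}N(h'')^2\le|\Gamma(h')|+\ell(m-k).\tag{13}$$
We derive a contradiction in three steps.

*Step 1: the net number of deletions is limited.* Let $T=(S\setminus D)\cup A$ and $s=m-k-d=n-|T|$. We have
$$\|y-X\beta\|^2\le2nQ(\hat\beta)\le Cn^{3/2}\log n,\qquad \|X_{T^c}\beta_{T^c}\|^2\le Cn^2t_0^2\le Cn^{8/5}.$$
So the squared distance from $X_D\beta_D^*$ to the span of $X_T$ is at most $Cn^{8/5}$.

For a fixed pair $(A,D)$ with $s\ge n^{0.9}$, this squared distance has the law $\|\beta_D^*\|^2\chi_s^2$, where $\|\beta^*_D\|^2\ge b^2s$. Since $\mathbf P(\chi_s^2\le\delta s)\le(e\delta)^{s/2}$, the probability that it is so small is at most $(Cn^{-1/5})^{s/2}\le n^{-s/11}$.

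Take a union bound over the pairs that also satisfy $s\log n\ge12\{H(k)+H(m)\}$. With high probability, every competitor $\beta$ then has
$$s\le n^{0.9}+12\{H(k)+H(m)\}/\log n.$$
Consequently $m\le k+o(n)\le2c_0n$, and
$$\ell(m-k)\le\{\theta+o(1)\}\,d\log n+C\{H(k)+H(m)\}.\tag{14}$$

*Step 2: localization.* Put $x=N(h')+N(h'')$, so that $0<x\le N(h)+2N(h'')$. If $x^2\le\sqrt{c_0}\,n$, Lemma 3(a) shows that the left side of (13) is at least $\{\mu/2-o_*(1)\}x^2$.

That side is convex in $(h',h'')$ and vanishes at zero. So if $x^2>\sqrt{c_0}\,n$, it is at least $(\mu/3)c_0^{1/4}\sqrt n\,x$. In that case Lemma 3(b) and (14) bound the right side by $C\sqrt{c_0\log(1/c_0)\,n}\;x$, which is impossible for small $c_0$. Hence
$$\{\mu/2-o_*(1)\}x^2\le|\Gamma(h')|+\ell(m-k).\tag{15}$$

*Step 3: the cost of the deletions.* The quadratic form $\mu x^2/2-\omega\sqrt{2\alpha}\,xv+\theta v^2$ in $(x,v)$ is positive definite, because $\theta>\alpha\omega^2/\mu$. Taking $v=\sqrt{k\log n}$, we obtain from (15) and Lemma 3(d) that
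$$x^2+k\log n\le Cm\log n.$$
In particular $m\ge1$, $k\le Cm$ and $H(k)\le CH(m)$.

Since $|h_j|\ge b-o(1)$ on $D$, Lemma 1(a) gives
$$x^2\ge\frac{\{1-o_*(1)\}\,b^2mn}{\{\sqrt d+\sqrt{2H(k)+2H(m)}\}^2}.\tag{16}$$
Comparing the two bounds on $x^2$ yields $d+H(m)\ge cn/\log n$. As $d=o(n/\log n)$, it follows that
$$H(m)\ge cn/\log n,\qquad d=o(H(m)),\qquad\log(6n/m)\le\{1+o(1)\}\log\log n.\tag{17}$$

Now (16) gives $x^2\ge cn/\log(6n/m)$. Therefore
$$d+H(k)+H(m)\le C(m/n)\log^2(6n/m)\,x^2=o_*(1)x^2.$$
By Lemma 3(b), $\Gamma(h')=o_*(1)x^2$. So (15) forces $k<m$, and together with (14) it gives
$$\{\mu/2-o_*(1)\}x^2\le\{\theta\kappa+o(1)\}\,n/\log\log n.$$

Since $k<m$, we have $H(k)\le H(m)$. If $r=o(d)$, we even have $H(k)\le H(r)=o(n/\log n)=o(H(m))$. In either case, (16) and (17) give
$$x^2\ge\{1-o_*(1)\}\,b^2n/(2K\log\log n).$$
Thus $\mu b^2/(4K)\le\theta\kappa+o_*(1)$, which is false for small $c_0$ and large $n$. □

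*Proof of Theorem 3.2(b).* We only need to exhibit better points, so we may discard all but $\min(r,d)$ irrelevant columns. This preserves (A4) and turns $o_*$ into $o$. Choose $\kappa'\in(\kappa_\nu,\kappa)$, and then $\theta,\delta>0$ with
$$\mu(b+2\delta)^2/(4\kappa')<\theta<\alpha\omega^2/\mu.$$

If $\hat\beta_j<t_0$ for some $j\le q$, then $\partial_jQ(\hat\beta)>0$, and $\hat\beta$ is not a minimizer. So assume $\phi(\hat\beta_j)=1$ on $S$. We construct two competitors, neither of which depends on $(\lambda,a)$.

*Case 1: $\ell\le\theta\log n$.* Let $j>q$ maximize $|g_j|$, let $e_j$ be the $j$th unit vector, and set
$$t=g_jd/(\mu n)=O(1),\qquad h=t(e_j-X_S^+X_j).$$
Then $Xh=0$. Applying (8) to all irrelevant columns gives $\|h_S\|_\infty\to0$ and $\|h\|^2\sim t^2n/d$. By Taylor's theorem and Lemma 1(c), $R(h)\sim\mu t^2n/(2d)$. So (12) and Lemma 3(c) give
$$F(\hat\beta+h)-F(\hat\beta)=-\{\alpha\omega^2/\mu+o(1)\}\log n.$$
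The term $\ell\sum\phi$ increases by at most $\ell$, so $Q$ decreases.

*Case 2: $\ell>\theta\log n$.* Enlarging the probability space, write $\ker X_S$ as the range of a standard Gaussian $q\times d$ matrix $(z,G)$ with first column $z$. Put
$$\tau^2=\frac{(b+2\delta)^2}{2\log\log n},\qquad m=\Big\lfloor\frac{\kappa'n}{\log n\log\log n}\Big\rfloor.$$
At least $cn$ indices in $S$ have $\beta_j^*\le b+\delta$. For each of them, independently,
$$\mathbf P(|\beta_j^*+\tau z_j|\le\tau^2)\ge c\tau(\log n)^{-(b+\delta)^2/(b+2\delta)^2}\gg1/\log n.$$
With high probability at least $m$ of these events occur. Let $D$ consist of the first $m$ such indices.

The set $D$ depends only on $z$, and $\limsup m/d<1$. So (G1) gives $\|G_D^+\|\le C/\sqrt d$ for the submatrix $G_D$ of rows in $D$. Define $\beta=\beta^*+h$, where
$$h=\tau z-GG_D^+(\beta^*+\tau z)_D+(\xi-GG_D^+\xi_D).$$
Then $X\beta=y$ and $\beta_D=0$.

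The second term of $h$ has entries bounded by $\tau^2$ on $D$. Given $z$ and $G_D$, its other entries are independent centered normals with variance at most $C\tau^4$. The third term has norm at most $C\log^4n$. Hence, with high probability,
$$\|h\|^2\sim N(h)^2\sim\tau^2n,\qquad\sum_j(|h_j|^3+|h_j|^{\nu+2})=o(\tau^2n).$$

For all real $t$ and $j\le q$,
$$|\beta_j^*+t|^\nu\le|\beta_j^*|^\nu+\psi_j^*t+\rho''(\beta_j^*)t^2/2+C(|t|^3+|t|^{\nu+2}).$$
Since $d=o(\tau^2n)$, Lemma 1(b) and (c) now give
$$F(\beta)\le\|\beta^*\|_\nu^\nu+\{\mu/2+o(1)\}\tau^2n.$$
Convexity and Lemmas 1(b) and 2(a) give $F(\hat\beta)\ge\|\beta^*\|_\nu^\nu-Cd$. Finally, $\ell\sum\phi$ decreases by at least $\ell m$. Therefore
$$\frac{Q(\beta)-Q(\hat\beta)}{\gamma}\le\Big\{\frac{\mu(b+2\delta)^2}{4}-\theta\kappa'+o(1)\Big\}\frac{n}{\log\log n}<0.\qquad\square$$

*Proof of Theorem 3.3.* The hypothesis ensures (11). We have
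$$\beta^*-X^+y=(I-X^+X)\beta^*-X^+\varepsilon.$$
The first term is a projection onto a uniform subspace of dimension $p-n$, so its squared norm is at most $2B^2(p-n)$ with high probability. Also $N(X^+\varepsilon)\le N(\xi)$. With Lemma 2(a), this gives $N(\hat\beta-X^+y)^2\le C(p-n)$. So $\hat\beta$ is feasible in (5) when $c_0$ is small.

Let $\beta=\hat\beta+h$ be feasible with support different from $S$. Let $D=\{j\le q:\beta_j=0\}$ and $A=\{j>q:\beta_j\ne0\}$, of sizes $m$ and $k$. The constraints give $m\ge\max(k,1)$ and $x^2\le5\sqrt{c_0}\,n$, where $x=N(h)$.

By Lemma 2(c), $|h_j|\ge b_2-o(1)$ on $D$, where $b_2=b-\sqrt{2\bar V\kappa}>0$. In particular $m=o_*(n)$. By (12) and Lemma 3(a),
$$F(\beta)-F(\hat\beta)\ge\{\mu/2-o_*(1)\}x^2-|\Gamma(h)|-Cm.\tag{18}$$

Suppose first that $m\le m_0$. Lemma 1(a) gives $x^2\ge\{1-o_*(1)\}(n/d)(mb_2^2+\|h_A\|^2)$. Insert this in (18), minimize over each $h_j$ with $j\in A$, and use Lemma 3(c) and $k\le m$. The result is
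$$F(\beta)-F(\hat\beta)\ge\frac{m\mu n}{2d}\{b_2^2-2\alpha\bar V\kappa-o_*(1)\}.$$
This is positive for small $c_0$, because $b>(1+\sqrt\alpha)\sqrt{2\bar V\kappa}$.

Suppose next that $m>m_0$, and put $E=d+H(m)$. Lemma 1(a) gives $x^2\ge cmn/E$. Hence
$$E/x^2\le C\{d^2/(m_0n)+(m/n)\log^2(6n/m)\}=o_*(1).$$
By Lemma 3(b), the last two terms in (18) are $o_*(1)x^2$, so (18) is again positive. Every minimizer in (5) therefore has support $S$. □

*Proof of Theorem 3.4.* Put $\bar b=(b+B)/2$, $\zeta_0=\pi/(B-b)$ and $I_0=4\zeta_0^2$, so that $\kappa_0=I_0b^2/\{2(1+\sqrt\alpha)^2\}$.

(a) For $0<\zeta<\zeta_0$, let
$$\rho(t)=-2\log\cos\{\zeta(t-\bar b)\},\qquad b\le t\le B.$$
Extend $\rho$ to $[0,\infty)$ by its second-order Taylor polynomials at $b$ and $B$, and then evenly to $\mathbb R$. It is admissible, and $(\rho')^2=2\rho''-4\zeta^2$ on $[b,B]$. So every $\beta^*\in\Theta$ has
$$V=(2\mu-4\zeta^2)/\mu^2\le1/(4\zeta^2).$$
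Apply Theorem 3.3 with $\bar V=1/(4\zeta^2)$ and $\zeta$ close to $\zeta_0$.

(b) We put a prior on $\Theta$; no upper bound on $r$ is needed. Let $k_1=\lfloor d/\log n\rfloor$ and $k_0=\min(r,k_1)$. Fix disjoint index sets $S_0$ and $U$, of sizes $q-k_1$ and $k_0+k_1$. On $S_0$, draw the coefficients $\beta_i^*$ independently from the density
$$f(t)=\frac{2}{B-b}\cos^2\{\zeta_0(t-\bar b)\},\qquad b\le t\le B.$$
Independently, choose a uniform $k_1$-subset $T$ of $U$. Set $\beta_j^*=b$ on $T$, and set the remaining coefficients to zero.

Put $v_j=X_{S_0}^+X_j$ for $j\in U$. Then
$$y=X_{S_0}Z+\varepsilon,\qquad Z=\beta^*_{S_0}+b\sum_{j\in T}v_j.$$
Revealing $Z$ and $\varepsilon$ can only help. Given these and $X$, an optimal rule maximizes
$$L(T')=\prod_{i\in S_0}f\Big(Z_i-b\sum_{j\in T'}v_{ji}\Big)$$
over the $k_1$-subsets $T'$ of $U$. So it suffices to show that, with probability tending to one, some exchange of $j\in T$ for $l\in U\setminus T$ strictly increases $L$.

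Let $\psi_i$ and $w_i$ be the first and second derivatives of $-\log f$ at $\beta_i^*$. Both $\psi_i^2$ and $w_i$ have mean $I_0$, so their averages converge to $I_0$. With probability $1-O(n^{-1/5})$, every $\beta_i^*$ with $i\in S_0$ is at distance at least $n^{-2/5}$ from $\{b,B\}$. On this event, $\max_iw_i\le Cn^{4/5}$.

An exchange shifts the arguments of $f$ by $h=b(v_j-v_l)$. Since $|S_0|-n\sim d$, (8) applies with $S_0$ in place of $S$. It gives, simultaneously for all pairs $(j,l)$,
$$\|h\|^2\sim2b^2n/d,\qquad\|h\|_\infty=o(n^{-2/5}).$$
The second derivative of $-\log f$ is $2\zeta_0^2\sec^2\{\zeta_0(t-\bar b)\}$. It therefore changes by a factor $1+o(1)$ along these shifts.

Each $h$ has a uniform direction independent of $\beta^*_{S_0}$. So (G3), the bound on $\max_iw_i$ and a union bound give $\sum_iw_ih_i^2\sim I_0\|h\|^2$ for all pairs. By Taylor's theorem, the exchange changes $\log L$ by
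$$b(\psi^\top v_l-\psi^\top v_j)-\{1+o(1)\}I_0b^2n/d.\tag{19}$$

Given $X_{S_0}$ and $\beta^*$, the variables $\psi^\top v_j$, $j\in U$, are independent centered normals. By (G2), their common variance is $\|(X_{S_0}^+)^\top\psi\|^2=\{I_0+o_p(1)\}n/d$. Choose $j$ to minimize $\psi^\top v_j$ over $T$, and $l$ to maximize it over $U\setminus T$. Since $\log k_1\sim\log n$ and $\log k_0\sim\alpha\log n$, the first term of (19) is
$$\{1+o_p(1)\}\,b(1+\sqrt\alpha)\sqrt{2I_0(n/d)\log n}.$$
Its ratio to the subtracted term converges in probability to $\sqrt{\kappa/\kappa_0}>1$. Hence the Bayes probability of correct selection tends to zero, and so does $\Pi_n$. □
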